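# Well-Conditioned Latent Autoregressions Are Learnable From Multi-View Features in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems show that nonlinear views can determine a latent vector autoregression, but not that it can be found efficiently. We give a spectral algorithm that finds it from one unlabeled trajectory. We assume that the autoregression is stable with an invertible last lag, and that its unknown noise satisfies a Poincaré inequality and has finite Fisher information. We also assume that a linear probe on given features of each view could accurately read out that view's factors. Finally we need a rank condition, which holds whenever there are at least two lags of full rank. The algorithm matches the probe's error up to a dimension-free factor and finds how many factors the views share. For independent noise coordinates with nonzero excess kurtosis, it also recovers the individual factors and transition matrices. With $p$ features and fixed conditioning, its time and sample costs scale as $p^{O(k)}$, where $k$ is the ratio of the slowest to the fastest latent time scale. The proof rests on a dimension-free inequality: if the forecasts of a function are nearly additive across views and lags, then its later forecasts are nearly linear in the latent state.

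## 1 Introduction

Many systems are recorded by several sensors, each of which sees a nonlinear mixture of some of the underlying factors. Huang et al. [2023] formalized this as multi-view latent process identification. Their method, MuLTI, trains one encoder per view together with a latent vector autoregression (VAR), and merges the factors that the views share.

The guarantees for MuLTI concern global optima of a nonconvex objective with unlimited data. They assume a uniform latent marginal, a loss matched to the noise law, and a known number of shared factors. Other identifiability theorems change these assumptions [W. Yao et al., 2022a; 2022b; Gao and Sick, 2026], but they too are statements about the population. They leave open whether the latent process can be computed.

We study this question in the following form. Each view comes with features, such as monomials, histogram cells or the activations of a frozen network. If the factors were supplied as labels, linear regression on these features would recover them. *Can the same probe be found efficiently without labels?*

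There are two obstacles. First, the square of a slow factor can vary more slowly than a fast factor, so keeping the slowest features fails. Second, the polynomials of a VAR state themselves evolve linearly in conditional mean, so linear predictability alone does not single out the factors.

The view-specific encoders of MuLTI suggest a way out. For the scalar process $z_t=a_1z_{t-1}+a_2z_{t-2}+e_t$, the forecast of $z_t^2$ contains the term $2a_1a_2z_{t-1}z_{t-2}$. No sum of functions of single frames can produce it. With one lag, products of factors from different views play the same role. We develop this observation in three steps:

1. We prove a dimension-free inequality that turns additivity of forecasts into linearity, under a rank condition that is also necessary (Theorem 1).
2. We show that a polynomial regression of fixed degree detects non-additivity, whatever other functions the features contain. One eigendecomposition then isolates the latent state.
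3. We split the state among the views and merge the shared factors by canonical correlations.

The result is a polynomial-time algorithm under Assumptions A1–A4 below (Theorem 2). It needs neither the noise law, nor the latent dimension, nor the overlap between views. It recovers individual factors under independent noise with nonzero excess kurtosis (Corollary 1). For bi-Lipschitz views of bounded dimension it needs no special features (Corollary 2). To our knowledge this is the first polynomial-time guarantee for passively observed, nonlinearly mixed VAR processes that allows unknown non-Gaussian noise and factors that are not the slowest features.

Throughout, "polynomial" means for fixed conditioning constants. The degree grows linearly with the time-scale ratio $k$. The estimator is new, and we make no claim about optimizing the MuLTI loss.

## 2 Methodology

### 2.1 Problem Formulation

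The factors $z_t\in\mathbb R^d$ form a stationary process, observed through $V$ views:
$$
z_t=\sum_{\tau=1}^LA_\tau z_{t-\tau}+e_t,\qquad x^v_t=g^v(z^v_t,\nu_t),\qquad z_t^v=(z_{i,t})_{i\in S_v}.
$$
The noises $e_t$ are i.i.d. and centered. The nonempty sets $S_v$ cover $\{1,\dots,d\}$ and may overlap. The maps $g^v$ are measurable. The nuisances $\nu_t$ are i.i.d., independent of the factors, and may be shared among views.

Let $s_t=(z_t,\dots,z_{t-L+1})\in\mathbb R^{dL}$ be the state, $\mu$ its law, and $\mathbf A$ the companion matrix. A *group* is the set of coordinates of $s_t$ belonging to one view at one lag. For a symmetric matrix $Q$, let $\operatorname{off}(Q)$ keep the entries whose two indices lie in no common group, and set the others to zero. Define
$$
\gamma_n^2=\min_{Q=Q^\top,\ |Q|=1}\ \sum_{j=0}^{n-1}\big|\operatorname{off}(\mathbf A^{j\top}Q\mathbf A^j)\big|^2,
$$
where $|\cdot|$ is the Frobenius norm. Fix $K\ge1$ and $0<\kappa\le\rho<1$.

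**A1 (Dynamics).** For all $j\ge0$, $\|\mathbf A^j\|\le K\rho^j$ and $\|\mathbf A^{-j}\|\le K\kappa^{-j}$.

**A2 (Noise).** The noise has all moments. For every smooth $u$ whose derivatives all have polynomial growth,
$$
K^{-1}|\mathbb E\nabla u(e_t)|^2\le\operatorname{Var}u(e_t)\le K\,\mathbb E|\nabla u(e_t)|^2 .
$$

**A3 (Rank condition).** $\gamma_n\ge\gamma>0$.

The left inequality in A2 is the Cramér–Rao bound, and holds if the Fisher information matrix is at most $KI$. The right one is the Poincaré inequality. Independent unit-variance Gaussian or Laplace coordinates satisfy both with $K=2$ in every dimension. Independent coordinates are not required.

The *time-scale ratio* is
$$
k=\lfloor\log\kappa/\log\rho\rfloor\ge1,
$$
the smallest integer with $\rho^{k+1}<\kappa$.

**A4 (Features).** We are given feature maps $\varphi^v$ and a bound $B\ge1$. Each coordinate of $\varphi^v(x_t^v)$ has $L^{4k}$ norm at most $B$. There exist matrices $W^v$ with $\|W^v\|\le B$ such that the stacked error $(W^v\varphi^v(x^v_t)-z^v_t)_{v\le V}$ has $L^{2k}$ norm at most $\varepsilon$.

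The features may be linearly dependent and may contain any other functions of the views. The learner knows $B$, $\varepsilon$ and the *conditioning constants* $(L,K,\rho,\kappa,n,\gamma)$. It does not know $d$, $S_v$, $A_\tau$, $g^v$, $W^v$ or the noise law. The letters $C$ and $c$ denote positive constants that depend only on the conditioning constants.

### 2.2 Additive Forecasts

Let $Pf(s)=\mathbb E[f(s_{t+1})\mid s_t=s]$ be the forecast operator. Among the centered functions in $L^2(\mu)$, let $\mathcal L$ be the linear functions. Let $\mathcal A$ be the closed span of the functions of a single group. We call these functions *additive*. Note that $\mathcal L\subseteq\mathcal A$.

**Theorem 1 (Additive forecasts characterize the latent state).** *Assume A1 and A2.*

*(a) Under A3, put $N_0=n-1+2L$. Every centered $f\in L^2(\mu)$ satisfies*
$$
\operatorname{dist}(P^{N_0}f,\mathcal L)\le C_*\Big(\sum_{j=0}^{n-1}\operatorname{dist}(P^jf,\mathcal A)^2\Big)^{1/2},\qquad C_*=\frac{K^7(1+LK)^2}{\gamma\,\kappa^L(1-\rho^2)} .
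$$

*(b) $\mathcal L$ is the largest subspace $\mathcal V\subseteq\mathcal A$ with $P\mathcal V=\mathcal V$ if and only if $\gamma_n>0$ for some $n$.*

For injective views without nuisance, both $P$ and $\mathcal A$ are determined by the observed process. Part (b) then expresses identification as an invariant subspace problem.

Part (a) also applies to encoders trained by any other method. Let $\mathcal V\subseteq\mathcal A$ be the span of their centered outputs over $L$ lags, and let $F:\mathcal V\to\mathcal V$ be the least-squares transition. Suppose that $\|Pf-Ff\|_2\le\alpha\|f\|_2$ on $\mathcal V$ and that $F$ is invertible. Telescoping gives $\|P^jf-F^jf\|_2\le j\alpha\|f\|_2$. Hence every unit vector of $\mathcal V$ lies within $(N_0+C_*n^{3/2})\|F^{-N_0}\|\alpha$ of $\mathcal L$. The encoders need not be continuous or invertible.

### 2.3 Causal Transitions and the Rank Condition

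Either a second lag or a second view can supply A3.

**Proposition 1 (Two lags or two views).**

*(a) Assume A1 with $L\ge2$, and $\|A_\tau^{-1}\|\le K$ for some $\tau<L$. Then, for any views, $\gamma_{L+1}$ is at least a positive constant depending only on $L,K,\kappa$.*

*(b) Let $L=1$. If some two factors never appear in the same view, then $\gamma_{d(d+1)/2}>0$ for Lebesgue-almost every $A_1$. Otherwise $\gamma_n=0$ for all $n$.*

### 2.4 Spectral Module

Stack the features of all views at lags $0,\dots,L-1$ into $\varphi_t\in\mathbb R^p$. Put
$$
\psi_t=(\varphi_t,\varphi_t^{\otimes2},\dots,\varphi_t^{\otimes k}),\qquad\Gamma_j=\operatorname{Cov}(\psi_t,\psi_{t+j}).
$$
Superscripts denote submatrices, so that $\Gamma_j^{\psi\varphi}=\operatorname{Cov}(\psi_t,\varphi_{t+j})$. With a ridge parameter $\beta$, let $H=(\Gamma_0^{\varphi\varphi}+\beta I)^{-1/2}$.

We forecast the whitened features twice, once from $\psi_t$ and once from $\varphi_t$. The second forecast is additive by construction. The two coefficient matrices differ by
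$$
\Delta_j=\Big[(\Gamma_0+\beta I)^{-1}\Gamma_j^{\psi\varphi}-\begin{pmatrix}H^2\Gamma_j^{\varphi\varphi}\\0\end{pmatrix}\Big]H .
$$
We damp the directions in which the forecasts disagree, and then forecast $N=h+N_0$ steps ahead:
$$
M=\sum_{j=h}^{h+n-1}\Delta_j^\top\Gamma_0\Delta_j,\qquad G=H\,\Gamma_N^{\varphi\varphi}H\,(I+\lambda M)^{-1}.
$$
Let $E$ be the orthogonal projector onto the real invariant subspace of $G$ belonging to eigenvalues of modulus greater than $\theta/2$. Its range is our estimate of the latent state.

The horizon $h$ is a constant, fixed in (7) below. The other parameters are
$$
J=K(1+LK)^2,\quad C_P=\frac{K^3}{1-\rho^2},\quad\omega=\frac1{JC_P},\quad\theta=\frac{\sqrt\omega\,\kappa^N}{K},\quad\lambda=\Big(\frac{4C_*}{\theta}\Big)^2,\quad\beta=\frac{\varepsilon^2}{B^{2k}}.
$$

### 2.5 Merge Operation

Treat the concatenation of all views as an extra view $v=*$, with $z^*_t=z_t$. Write $\varphi_t^v=\varphi^v(x_t^v)$, and set
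$$
H_v=(\operatorname{Cov}\varphi^v_t+\beta I)^{-1/2},\qquad X_v=H_v\operatorname{Cov}(\varphi^v_t,\varphi_t)H .
$$
Let the columns of $F_v$ be orthonormal eigenvectors of $X_vEX_v^\top$ for its eigenvalues above $1-\omega/2$. The encoder of view $v$ is
$$
r^v(x)=F_v^\top H_v\big(\varphi^v(x)-\mathbb E\varphi^v_t\big).
$$
The merged representation is $r^*$. The factors shared by two views are the canonical variates belonging to singular values of $\operatorname{Cov}(r^v,r^{v'})$ above $1-\omega/4$.

## 3 Optimization

No iterative training is needed. The algorithm replaces every mean and covariance above by its empirical version over $T$ consecutive times, using a trajectory of length $T+N+L$. It takes $C(Tp^{2k}+p^{3k+2})$ arithmetic operations, plus $O(V^2)$ spectral decompositions of matrices of order at most $p$.

**Theorem 2 (Recovery in polynomial time).** *There is an absolute constant $c_0$ with the following property. Assume A1–A4, let $0<\delta<1$, and suppose that*
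$$
0<\varepsilon\le c\,d^{-(k-1)/2},\qquad T\ge C\,\delta^{-1}(pB)^{c_0k}\varepsilon^{-c_0}.
$$
*Then the following hold with probability at least $1-\delta$.*

*(a) For each $v\in\{1,\dots,V,*\}$, the encoder $r^v$ has exactly as many outputs as $z_t^v$ has coordinates. There is an orthogonal matrix $O_v$ such that, on a fresh stationary sample,*
$$
\sup_{|w|=1}\big\|w^\top\big(r^v(x^v_t)-O_v\Sigma_v^{-1/2}z^v_t\big)\big\|_2\le C\varepsilon,\qquad\Sigma_v=\operatorname{Cov}z^v_t .
$$

*(b) For any two views, the merge operation returns exactly $|S_v\cap S_{v'}|$ shared variates. Their span is within angle $C\varepsilon$ of the span of the shared factors.*

If the probes in A4 are exact, $\varepsilon$ can be chosen as small as desired. The remaining linear ambiguity can be removed by linear independent component analysis (ICA) of the residuals.

**Corollary 1 (Individual factors and causal relations).** *In Theorem 2, suppose also that the coordinates of $e_t$ are independent, have unit variance, and satisfy $|\mathbb Ee_{i,t}^4-3|\ge\chi$, where $0<\chi\le1$. Assume that*
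$$
\varepsilon':=d^6\chi^{-1}\delta^{-3/2}\,\varepsilon\log^3(1/\varepsilon)\le c .
$$
*With probability at least $1-4\delta$, a polynomial-time post-processing returns every factor with $L^2$ error at most $C\varepsilon'$, every $A_\tau$ with operator-norm error at most $C\varepsilon'$, and every set $S_v$ exactly. All are determined up to one common signed permutation of the factors.*

## 4 Examples

We give three worked examples in place of numerical experiments.

**Nonparametric sensors.** When every view is low-dimensional, histograms satisfy A4.

**Corollary 2 (Many small views).** *Assume A1–A3 and no nuisance. Let each $g^v$ be an unknown $K$-bi-Lipschitz map into $\mathbb R^D$ with $|g^v(0)|\le K$. For every $0<\varepsilon\le c\,d^{-(k-1)/2}$, the conclusions of Theorem 2 can be achieved with time and trajectory length $C_D\,\delta^{-1}(V/\varepsilon)^{O(kD)}$. Here $C_D$ depends only on $D$ and the conditioning constants.*

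The exponent involves the dimension of one view, and not the number of factors.

**Mass-spring systems.** An anchored linear spring network with uniform damping has $A_2=-\rho^2I$ and symmetric $A_1$. Suppose the singular values of $A_1$ lie in a fixed compact subset of $(0,2\rho)$, so that all modes oscillate. Each mode then has two distinct roots of modulus $\rho$. Thus A1 holds with $\kappa=\rho$, A3 holds by Proposition 1, and $k=1$ for any number of masses.

**Factors that are not the slowest features.** Take two independent Gaussian AR(2) factors with coefficients $(1,-\frac14)$ and $(\frac12,-\frac1{16})$, and the features $(z_1,z_2,z_1^2)$. These are mutually uncorrelated at all lags, with lag-one autocorrelations $\frac45$, $\frac8{17}$ and $\frac{16}{25}$. The two slowest features are $z_1$ and $z_1^2$, so slow feature analysis loses $z_2$ entirely. Theorem 2 applies with $\rho=0.55$, $\kappa=0.2$ and $k=2$.

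## 5 Related Works

**Multi-view representation learning.** Gresele et al. [2019] and D. Yao et al. [2024] identify shared variables from simultaneous views. Lyu and Fu [2020] and Morioka and Hyvärinen [2024] use mixed derivatives to exploit encoders that act separately on sensors or groups. Our model and merge problem come from Huang et al. [2023]. These works fit their models by nonconvex training.

**Identifiability.** W. Yao et al. [2022a] identify a latent VAR under generalized Laplace noise. Their theorem covers cases that ours does not, such as one view with one lag. Gao and Sick [2026] observe that a code whose span is invariant under prediction must be polynomial, and they obtain linearity by assuming linear growth. Theorem 1 replaces that assumption by additivity, which can be tested from data, and makes the conclusion quantitative. Klindt et al. [2026] and Nicollier et al. [2026] prove linear recovery when the latent coordinates are the slowest functions of the state.

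**Spectral and provable methods.** Temporal eigenproblems on nonlinear features go back to Wiskott and Sejnowski [2002] and Harmeling et al. [2003]. For independent sources, Sprekeler et al. [2014] remove nonlinear copies by deflation. Without its penalty, $G$ is the matrix of extended dynamic mode decomposition [Williams et al., 2015]. Haseli and Cortés [2022] search for invariant subspaces inside a dictionary. The closest algorithmic results are those of Frandsen and Ge [2020] and Mhammedi et al. [2020]. Both recover linear latent dynamics from rich observations, and both use known control inputs as regression targets. No such targets exist here.

**Tools.** Seeking a transformation with an additive regression function is the idea of Breiman and Friedman [1985]. Johnson and Barron [2004] combine Fisher information with a Poincaré inequality to show that a nearly additive function of a sum of independent variables has a nearly linear additive part. Theorem 1 carries that idea to dependent, overlapping groups. The ICA step is the standard use of cumulant matrices [Cardoso and Souloumiac, 1993; Goyal et al., 2014].

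## 6 Conclusion

Under A1–A4, a probe that could be fitted with latent labels can also be found without them, in polynomial time for fixed conditioning. The reason is that nonlinear functions of the factors create interactions between views or lags when they are forecast. The constants are independent of dimension but can be large. We do not know whether the exponent must grow with $k$. Heavy-tailed noise, singular last lags and nonlinear transitions are not covered.

## Appendix A: Notations and Terminology

- $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ is the operator norm.
- $\|u\|_q=(\mathbb E|u|^q)^{1/q}$, also for tensor-valued $u$. Distances between functions are in $L^2$.
- $\mathcal C$ is the class of smooth functions whose derivatives all have polynomial growth. It is dense in $L^2(\mu)$.
- $\mathcal P_r$ is the space of polynomials in the state of degree at most $r$.
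- $\mathcal L_v\subseteq\mathcal L$ is the space of linear functions of $z^v_t$.
- $E_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$. Hats mark empirical quantities.
- In the proofs, $O(\varepsilon)$ denotes a term of norm at most $C\varepsilon$.

## Appendix B: Proofs

### B.1 Smoothing Lemmas

We have $P^ju(s)=\mathbb E\,u(\mathbf A^js+\xi_j)$, where $\xi_j$ is the noise accumulated over $j$ steps. By stationarity, $P$ is a contraction of $L^2(\mu)$ that preserves means. It preserves $\mathcal C$, and for $u\in\mathcal C$,
$$
\nabla^rP^ju=(\mathbf A^{j\top})^{\otimes r}P^j\nabla^ru.\tag{1}
$$
Here $P$ acts entrywise on tensors. The inequalities below extend to tensor-valued functions by summing over entries.

**Lemma 1.** *Assume A1 and A2. Let $u\in\mathcal C$, $r\ge1$ and $a_r=J^{r/2}K^{r-1}\kappa^{-Lr(r-1)/2}$.*

*(a) $\operatorname{dist}(u,\mathcal P_{r-1})\le C_P^{r/2}\|\nabla^ru\|_2$.*

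*(b) $\|P^j\nabla^ru\|_2\le a_r\|u\|_2$ for $j\ge rL$. In particular $|\mathbb E\nabla^ru|\le a_r\|u\|_2$.*

*Proof.* (a) The state is $s_0=\sum_{j\ge0}\mathbf A^j(e_{-j},0,\dots,0)$. The Efron–Stein inequality and A2 give
$$
\operatorname{Var}u\le K\sum_{j\ge0}\|\mathbf A^j\|^2\,\|\nabla u\|_2^2\le C_P\|\nabla u\|_2^2 .
$$
Choose $q\in\mathcal P_{r-1}$ with $\mathbb E\nabla^i(u-q)=0$ for all $i<r$. These equations are triangular in the coefficients of $q$, so they can be solved from the top degree down. Apply the variance bound to $\nabla^i(u-q)$ for $i=0,\dots,r-1$.

(b) Write $\xi_L=Ye$ with $e=(e_L,\dots,e_1)$. The matrix $Y^{-1}$ is block triangular Toeplitz with blocks $I,-A_1,\dots,-A_{L-1}$, so $\|Y^{-1}\|\le1+LK$. Fix $s$ and put $w(e)=u(\mathbf A^Ls+Ye)$. By independence and A2,
$$
\mathbb Ew^2\ge\sum_{i=1}^L\operatorname{Var}\mathbb E[w\mid e_i]\ge K^{-1}|\mathbb E\nabla w|^2\ge J^{-1}|P^L\nabla u(s)|^2 .
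$$
Integrating over $\mu$ gives $\|P^L\nabla u\|_2\le\sqrt J\|u\|_2$.

Now let $u_r=P^{rL}\nabla^ru$. By (1), $u_{r+1}=(\mathbf A^{-rL})^\top P^L\nabla u_r$, with the matrix acting on the new index. Hence $\|u_{r+1}\|_2\le K\kappa^{-rL}\sqrt J\|u_r\|_2$. Induction proves the case $j=rL$. The rest follows because $P$ is a contraction that preserves means. ∎

Applied to linear functions, the lemma gives
$$
|w|^2/J\le\|w^\top s\|_2^2\le C_P|w|^2.\tag{2}
$$

We also use a standard concentration bound [Ledoux, 2001, Section 3.1]. Under a Poincaré inequality with constant $C_P$, every 1-Lipschitz $u$ satisfies $\Pr(|u-\mathbb Eu|\ge t)\le Ce^{-ct/\sqrt{C_P}}$, with absolute constants. In particular $\|s\|_{2k}\le C\sqrt d$ and $\|e_t\|_8\le C\sqrt d$.

**Lemma 2 (Long forecasts are nearly polynomial).** *Assume A1 and A2, and put $a_r'=C_P^{r/2}K^ra_r$. For $f\in L^2(\mu)$ and $j\ge rL$,*
$$
\operatorname{dist}(P^jf,\mathcal P_{r-1})\le a_r'\,\rho^{rj}\|f\|_2 .
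$$

*Proof.* For $f\in\mathcal C$, (1) and Lemma 1(b) give $\|\nabla^rP^jf\|_2\le(K\rho^j)^ra_r\|f\|_2$. Apply Lemma 1(a) and extend by density. ∎

### B.2 Proof of Theorem 1

(a) Both sides are continuous in $f$, so take $f\in\mathcal C$. Define the symmetric matrix field $Q=P^{N_0}\nabla^2f$. For $j<n$, (1) gives
$$
\mathbf A^{j\top}Q\mathbf A^j=P^{N_0-j}\nabla^2P^jf .
$$
Let $a$ be a sum of centered functions in $\mathcal C$, each depending on one group. Such sums are dense in $\mathcal A$, and $\operatorname{off}(\nabla^2a)=0$. The map $\operatorname{off}$ commutes with $P$, and $N_0-j\ge2L$. So Lemma 1(b) gives
$$
\|\operatorname{off}(\mathbf A^{j\top}Q\mathbf A^j)\|_2=\big\|\operatorname{off}\big(P^{N_0-j}\nabla^2(P^jf-a)\big)\big\|_2\le a_2\|P^jf-a\|_2 .
$$
Take the infimum over $a$, square, and sum over $j$. Applying A3 to $Q(s)$ at each point $s$ yields
$$
\gamma^2\|Q\|_2^2\le a_2^2\sum_{j<n}\operatorname{dist}(P^jf,\mathcal A)^2 .
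$$
By Lemma 1(a) and (1), $\operatorname{dist}(P^{N_0}f,\mathcal P_1)\le C_PK^2\|Q\|_2$. For a centered function, the distance to $\mathcal P_1$ equals the distance to $\mathcal L$. Finally $C_PK^2a_2/\gamma=C_*$.

(b) We have $P\mathcal L=\mathcal L$ because $\mathbf A$ is invertible. Suppose $\gamma_n>0$ and $P\mathcal V=\mathcal V\subseteq\mathcal A$. Then (a) gives $\mathcal V=P^{N_0}\mathcal V\subseteq\mathcal L$.

Conversely, suppose every $\gamma_n$ is zero. Let $\mathcal Q$ be the space of symmetric $Q$ with $\operatorname{off}(\mathbf A^{j\top}Q\mathbf A^j)=0$ for all $j\ge0$. It is a decreasing intersection of nonzero finite-dimensional spaces, so it is nonzero. The injective map $Q\mapsto\mathbf A^\top Q\mathbf A$ sends $\mathcal Q$ into itself, hence onto itself.

For $Q\in\mathcal Q$, the function $f_Q=s^\top Qs-\mathbb E[s^\top Qs]$ is additive. Since the noise is centered, $Pf_Q=f_{\mathbf A^\top Q\mathbf A}$. So these functions form a subspace $\mathcal V\subseteq\mathcal A$ with $P\mathcal V=\mathcal V$. Lemma 1(b) gives $2|Q|\le a_2\operatorname{dist}(f_Q,\mathcal L)$, so $\mathcal V\not\subseteq\mathcal L$. ∎

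### B.3 Proof of Proposition 1

(a) In this proof, constants depend only on $L,K,\kappa$. Partition $Q^{(j)}=\mathbf A^{j\top}Q\mathbf A^j$ into $d\times d$ blocks, with diagonal blocks $D^{(j)}_1,\dots,D^{(j)}_L$. Let $\alpha=\max_{j\le L}|\operatorname{off}(Q^{(j)})|$. No group meets two lags, so for $j\le L$ every off-diagonal block has Frobenius norm at most $\alpha$. For $j<L$, the companion form gives, in Frobenius norm,
$$
Q^{(j+1)}_{\sigma\sigma'}=A_\sigma^\top D_1^{(j)}A_{\sigma'}+\mathbf 1_{\{\sigma=\sigma'<L\}}D^{(j)}_{\sigma+1}+O(\alpha).
$$
The matrix $A_L^{-1}$ is a block of $\mathbf A^{-1}$, so its norm is at most $K/\kappa$. The block $(\tau,L)$ therefore shows that $D_1^{(j)}=O(\alpha)$ for $j<L$. The diagonal blocks then give $D^{(j)}_{\sigma+1}=D^{(j+1)}_\sigma+O(\alpha)$. Hence $D_\sigma^{(0)}=D_1^{(\sigma-1)}+O(\alpha)=O(\alpha)$ for every $\sigma$, and $|Q|\le C\alpha$.

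(b) If every pair of factors shares a view, then $\operatorname{off}$ is the zero map. Otherwise let $n=d(d+1)/2$. The condition $\gamma_n>0$ says that a matrix with entries polynomial in $A_1$ has full column rank. It therefore suffices to find one example.

Choose $A_1$ with left eigenvectors $u_1,\dots,u_d$ that have positive entries, and with real eigenvalues whose products $\zeta_i\zeta_j$, $i\le j$, are distinct. The map $Q\mapsto A_1^\top QA_1$ then has simple spectrum, with eigenvectors $u_iu_j^\top+u_ju_i^\top$. By Cayley–Hamilton, the common kernel of the $n$ maps defining $\gamma_n$ is invariant under it. If this kernel were nonzero, it would contain one of the eigenvectors. But they all have positive entries, so $\operatorname{off}$ annihilates none of them. ∎

### B.4 Proof of Theorem 2

Let $\mathcal H$ be the space of centered square-integrable functions of the Markov chain $y_t=(s_t,\nu_t,\dots,\nu_{t-L+1})$. Extend $P$ to $\mathcal H$, and write $\bar f=\mathbb E[f\mid s]$. After $L$ steps the nuisances have been renewed, so $P^jf=P^j\bar f$ for $j\ge L$. Lemma 2 therefore holds on $\mathcal H$.

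Define $\Phi b=b^\top(\varphi_t-\mathbb E\varphi_t)\in\mathcal H$. Define $\Psi$ and $\Phi_v$ in the same way from $\psi_t$ and $\varphi^v_t$. Put
$$
U=\Phi H,\quad U_v=\Phi_vH_v,\quad\Pi=UU^*,\quad\Pi_v=U_vU_v^*,\quad\Theta=\Psi(\Gamma_0+\beta I)^{-1}\Psi^* .
$$
All five are contractions, and the last three are positive semidefinite. In this notation $X_v=U_v^*U$ and
$$
G=U^*P^NU(I+\lambda M)^{-1},\qquad|M^{1/2}b|^2=\sum_{j=h}^{h+n-1}\|(\Theta-\Pi)P^jUb\|_2^2 .
$$

**Step 1: what the regressions reproduce.** The ridge regression identity gives
$$
\|(I-\Pi)f\|_2^2\le\langle f,(I-\Pi)f\rangle=\min_b\big(\|f-\Phi b\|_2^2+\beta|b|^2\big),\tag{3}
$$
and likewise for $\Theta$ and $\Pi_v$.

Choose one view for each factor. Then A4 provides $\tilde s=W\varphi_t$ with $\|W\|\le B$ and $\|\tilde s-s\|_{2k}\le L\varepsilon$. For $\ell=w^\top s$, take $b=W^\top w$ in (3). Centering does not increase the error, so (2) gives
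$$
\|(I-\Pi)\ell\|_2+\|(I-\Theta)\ell\|_2\le C\varepsilon\|\ell\|_2\qquad(\ell\in\mathcal L).\tag{4}
$$
The same bound holds for $I-\Pi_v$ on $\mathcal L_v$.

Next let $q=\sum_{r\le k}\langle q_r,s^{\otimes r}\rangle$ be centered, with symmetric tensors $q_r$ and $\|q\|_2\le1$. By Lemma 1(b), for $r\ge1$ the tensor
$$
\mathbb E\nabla^rq=\sum_{i=0}^{k-r}\frac{(r+i)!}{i!}\,q_{r+i}\big[\mathbb Es^{\otimes i}\big]
$$
has norm at most $C$. Since $|\mathbb Es^{\otimes i}|\le Cd^{i/2}$, downward induction gives $|q_r|\le Cd^{(k-r)/2}$. Hölder's inequality gives $\|\tilde s^{\otimes r}-s^{\otimes r}\|_2\le C\varepsilon d^{(r-1)/2}$. Thus $\|q(\tilde s)-q(s)\|_2\le C\varepsilon d^{(k-1)/2}$.

Up to a constant, $q(\tilde s)=b^\top\psi_t$ with $|b|\le CB^kd^{(k-1)/2}$. So (3) gives $\|(I-\Theta)q\|_2\le C\varepsilon d^{(k-1)/2}$. Apply this to the orthogonal projection of $P^jf$ onto $\mathcal P_k$, and use Lemma 2 with $r=k+1$. For $j\ge h\ge(k+1)L$ we obtain
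$$
\|(I-\Theta)P^j\|\le\eta:=a'_{k+1}\rho^{(k+1)h}+C\varepsilon d^{(k-1)/2}.\tag{5}
$$

**Step 2: the population matrix.** For every $b$ we have $\overline{\Phi b}\in\mathcal A$. For $j\ge L$, the function $P^jf$ depends only on $s$. Conditional Jensen therefore gives
$$
\operatorname{dist}(P^jf,\mathcal A)\le\|(I-\Pi)P^jf\|_2\le\|(\Theta-\Pi)P^jf\|_2+\|(I-\Theta)P^jf\|_2 .
$$
Apply Theorem 1(a) to $P^hUb$ and use (5):
$$
\operatorname{dist}(P^NUb,\mathcal L)\le C_*\big(|M^{1/2}b|+\sqrt n\,\eta\,|b|\big).\tag{6}
$$
Fix $h$ as the smallest integer $h\ge(k+1)L$ such that
$$
16\,C_*\sqrt n\;a'_{k+1}\rho^{(k+1)h}\le\sqrt\omega\,\kappa^{h+N_0}/K=\theta .\tag{7}
$$
It exists because $\rho^{k+1}<\kappa$. If the constant $c$ in the theorem is small enough, then $C_*\sqrt n\,\eta\le\theta/8$.

Let $\mathcal K=U^*\mathcal L\subseteq\mathbb R^p$. Replace $b$ by $(I+\lambda M)^{-1}b$ in (6). Since $\|M^{1/2}(I+\lambda M)^{-1}\|\le1/(2\sqrt\lambda)=\theta/(8C_*)$, we get
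$$
\operatorname{dist}(Gb,\mathcal K)\le\tfrac\theta4|b|\qquad(b\in\mathbb R^p).\tag{8}
$$

Now let $\ell\in\mathcal L$ have norm one. By (4), $1-C\varepsilon\le|U^*\ell|\le1$. Because $P^j\ell\in\mathcal L$, (4) also gives $|M^{1/2}U^*\ell|\le C\varepsilon$. For every $b$ we have $|(I+\lambda M)^{-1}b-b|\le\sqrt\lambda\,|M^{1/2}b|$. It follows that
$$
GU^*\ell=U^*P^N\ell+O(\varepsilon).
$$
By A1 and (2), $\|P^N\ell\|_2\ge\theta$.

Define $G_0$ by $G_0U^*\ell=U^*P^N\ell$ on $\mathcal K$, and $G_0=G$ on $\mathcal K^\perp$. Then $\|G_0-G\|\le C\varepsilon$. By (8) and the bounds just proved, in the decomposition $\mathcal K\oplus\mathcal K^\perp$,
$$
G_0=\begin{pmatrix}G_{11}&G_{12}\\0&G_{22}\end{pmatrix},\qquad\sigma_{\min}(G_{11})\ge\tfrac{3\theta}4,\quad\|G_{22}\|\le\tfrac\theta4,\quad\|G_{12}\|\le1.\tag{9}
$$

**Step 3: sampling error.** Each empirical moment averages a product $Z_t$ of at most $2k$ features. This product is a function of $(y_t,y_{t+j})$ for some $j\le N$, and $\mathbb EZ_t^2\le B^{4k}$. The Markov property and Lemma 2 with $r=1$ give
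$$
|\operatorname{Cov}(Z_0,Z_t)|\le C\rho^{t-N}B^{4k}\qquad(t\ge N+L).
$$
Each average therefore has variance at most $CB^{4k}/T$. Apply Markov's inequality to the sum of the squared errors. With probability at least $1-\delta$, all mean vectors and all matrices $\Gamma_j$ are estimated to within $Cp^kB^{2k}/\sqrt{T\delta}$.

We have $\|\Gamma_j\|\le kp^kB^{2k}$. On positive semidefinite matrices, the maps sending $X$ to $(X+\beta I)^{-1}$, $(X+\beta I)^{-1/2}$ and $(I+\lambda X)^{-1}$ are Lipschitz, with constants $\beta^{-2}$, $\beta^{-3/2}$ and $\lambda$. Both $\hat\Gamma_0$ and $\hat M$ are positive semidefinite. The formulas for $G$, $X_v$ and $H_v$ thus amplify errors by at most $C$ times an absolute power of $p^kB^{2k}/\beta$. For a large enough absolute $c_0$, we obtain
$$
\|\hat G-G\|,\quad\|\hat X_v-X_v\|,\quad\|\Phi_v\hat H_v-U_v\|\ \le\ \varepsilon .
$$
The errors in the feature means and covariances, after multiplication by the matrices $\hat H_v$, are also at most $\varepsilon$. We work on this event from now on.

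**Step 4: the invariant subspace.** By (9), $\|(\zeta-G_0)^{-1}\|\le24/\theta^2$ on the circle $|\zeta|=\theta/2$. The spectral projector
$$
R=I-\frac1{2\pi i}\oint_{|\zeta|=\theta/2}(\zeta-G_0)^{-1}\,d\zeta
$$
has range $\mathcal K$. Since $\|\hat G-G_0\|\le C\varepsilon$, a Neumann series shows that the corresponding projector $\hat R$ of $\hat G$ exists and satisfies $\|\hat R-R\|\le C\varepsilon$. Every unit vector in either range is then within $C\varepsilon$ of the other range. Hence $\hat E=E_{\mathcal K}+O(\varepsilon)$.

The restriction of $U^*$ to $\mathcal L$ is an isometry up to $O(\varepsilon)$, so $E_{\mathcal K}=U^*E_{\mathcal L}U+O(\varepsilon)$. With (4), this gives $U\hat EU^*=E_{\mathcal L}+O(\varepsilon)$. Therefore
$$
\hat N_v:=\hat X_v\hat E\hat X_v^\top=U_v^*E_{\mathcal L}U_v+O(\varepsilon).\tag{10}
$$

**Step 5: the views.** Let $\ell=w^\top s$. Obtain $w'$ from $w$ by setting the coordinates of $z^v_t$ to zero. For any square-integrable function $\phi$ of $(z^v_t,\nu_t)$,
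$$
\|\ell-\phi\|_2\ge\|\ell-\bar\phi\|_2\ge|w'|/\sqrt J\ge\sqrt\omega\,\|w'^\top s\|_2 .\tag{11}
$$
For the middle inequality, approximate $\bar\phi$ by smooth compactly supported functions of $z^v_t$, and apply Lemma 1(b) with $r=1$. The last inequality is (2).

If $\ell\perp\mathcal L_v$, then $\|w'^\top s\|_2\ge\|\ell\|_2$. So (3) and (11) give $\langle\ell,\Pi_v\ell\rangle\le(1-\omega)\|\ell\|_2^2$. The operators $U_v^*E_{\mathcal L}U_v$ and $E_{\mathcal L}\Pi_vE_{\mathcal L}$ have the same nonzero eigenvalues. Put $d_v=\dim\mathcal L_v$. By the min–max principle and (10), $\hat N_v$ has at most $d_v$ eigenvalues above $1-\omega/2$.

Define a matrix $Y_v$ with $d_v$ columns by $Y_vw=U_v^*(w^\top\Sigma_v^{-1/2}z_t^v)$. By (4) for $\Pi_v$ and by (10),
$$
Y_v^\top Y_v=I+O(\varepsilon),\qquad\hat N_vY_v=Y_v+O(\varepsilon).
$$
The component of $Y_v$ along eigenvectors with eigenvalue at most $1-\omega/2$ is therefore $O(\varepsilon)$. So exactly $d_v$ eigenvalues exceed the threshold, and $\hat F_v=Y_vO_v^\top+O(\varepsilon)$ for an orthogonal $O_v$. For unit $w$,
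$$
w^\top r^v=U_v\hat F_vw+O(\varepsilon)=\Pi_v\big(w^\top O_v\Sigma_v^{-1/2}z^v_t\big)+O(\varepsilon).
$$
One more use of (4) proves (a).

For (b), the intersection $\mathcal L_v\cap\mathcal L_{v'}$ is spanned by the shared factors, by (2). If $\ell\in\mathcal L_{v'}$ is orthogonal to it, then again $\|w'^\top s\|_2\ge\|\ell\|_2$. So (11) gives $\operatorname{dist}(\ell,\mathcal L_v)\ge\sqrt\omega\|\ell\|_2$. Thus exactly $|S_v\cap S_{v'}|$ canonical correlations of $z^v_t$ and $z^{v'}_t$ equal one, and the others are at most $\sqrt{1-\omega}\le1-\omega/2$. By (a) and Step 3, the empirical cross-covariance of the encoders is within $C\varepsilon$ of that of the whitened, rotated factors. The Weyl and Davis–Kahan inequalities give (b). ∎

### B.5 Proof of Corollary 1

By Theorem 2, $r^*(x_t)=Dz_t+O(\varepsilon)$ in every unit direction, where $D=O_*\Sigma_*^{-1/2}$ and $\|D\|,\|D^{-1}\|\le C$. We have $dL\le p$, since $U^*$ is injective on $\mathcal L$. The coordinates of $s_t$ have bounded fourth moments. So the event of Step 3 can be taken to cover all first and second moments of $(\varphi_t,\varphi_{t+1},s_t,s_{t+1})$. The encoders are affine in $\varphi_t$ with polynomially bounded coefficients, so Theorem 2(a) then holds in the empirical norm too.

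Regress $r^*(x_t)$ on its $L$ lags. By (2) the regressors are well conditioned, so the coefficients are $\tilde A_\tau=DA_\tau D^{-1}+O(\varepsilon)$. The symmetric whitening matrix of the residuals is $\Omega=(DD^\top)^{-1/2}+O(\varepsilon)$. Let $\mathsf O=(DD^\top)^{-1/2}D$, an orthogonal matrix with columns $o_i$. The whitened residuals $\hat e_t$ satisfy
$$
\frac1T\sum_t|\hat e_t-\mathsf Oe_t|^2\le Cd\varepsilon^2 .
$$

Let $[e]$ be the projection of $e$ onto the ball of radius $\varrho=C\sqrt d\log(1/\varepsilon)$. This projection commutes with $\mathsf O$. We compare the average of $[\hat e_t]^{\otimes4}$ with $\mathsf O^{\otimes4}\mathbb Ee_t^{\otimes4}$. There are three errors:

- The map $e\mapsto[e]^{\otimes4}$ is $4\varrho^3$-Lipschitz, so replacing $\hat e_t$ by $\mathsf Oe_t$ costs at most $Cd^2\varepsilon\log^3(1/\varepsilon)$.
- With probability at least $1-\delta$, the average of $[e_t]^{\otimes4}$ is within $Cd^2/\sqrt{T\delta}\le Cd^2\varepsilon$ of its mean.
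- By exponential concentration, removing the projection from this mean costs at most $Cd^2\varepsilon$.

Subtract the fourth moment tensor of a standard Gaussian vector. The result is within $Cd^2\varepsilon\log^3(1/\varepsilon)$, in Euclidean norm, of $\sum_i\chi_io_i^{\otimes4}$, where $\chi_i=\mathbb Ee_{i,t}^4-3$.

Contract this tensor with an independent matrix $\Xi$ of standard Gaussian entries. The ideal contraction has eigenvectors $o_i$ and eigenvalues $\chi_io_i^\top\Xi o_i$. Given the data, these eigenvalues are independent centered Gaussians with variances at least $\chi^2$. With probability at least $1-2\delta$, they are pairwise separated by $\chi\delta/d^2$, and $|\Xi|\le d/\sqrt\delta$.

By Davis–Kahan, each computed eigenvector has error at most $C\varepsilon'/d$, up to sign. After a signed permutation of its columns, the eigenvector matrix therefore satisfies $\hat{\mathsf O}=\mathsf O+O(\varepsilon')$. Then
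$$
\hat z_t:=\hat{\mathsf O}^\top\Omega\,r^*(x_t)=z_t+O(\varepsilon'),\qquad\hat A_\tau:=\hat{\mathsf O}^\top\Omega\tilde A_\tau\Omega^{-1}\hat{\mathsf O}=A_\tau+O(\varepsilon'),
$$
where the first bound holds in every unit direction.

Finally, by (11), $\operatorname{dist}(z_{i,t},\mathcal L_v)$ is zero if $i\in S_v$ and at least $J^{-1/2}$ otherwise. The root-mean-square residual from regressing $\hat z_{i,t}$ on $r^v(x_t^v)$ estimates this distance to within $C\varepsilon'$. Thresholding it at $J^{-1/2}/2$ recovers $S_v$. ∎

### B.6 Proof of Corollary 2

Here constants may also depend on $D$. A bi-Lipschitz map preserves Hausdorff dimension, so $|S_v|\le D$. Partition the cube $[-\varrho,\varrho]^D$, with $\varrho=C\log(V/\varepsilon)$, into cells of side $c\varepsilon/\sqrt V$. Take their indicators as features.

For each cell that meets the image of $g^v$, let the corresponding column of $W^v$ be the preimage of one of its points. Let the other columns be zero. Inside the cube, the decoding error is at most $K$ times the diameter of a cell. Outside it, the error is $|z^v_t|$, and there $|z^v_t|\ge\varrho/K-1$. By exponential concentration, suitable constants make the $L^{2k}$ error of each view at most $\varepsilon/\sqrt V$.

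Minkowski's inequality in $L^k$, applied to the squared errors, bounds the stacked error by $\varepsilon$. The features are bounded by one, and $\|W^v\|\le C\varrho\sqrt p$. So A4 holds with $pB\le C(V/\varepsilon)^{c_1D}$ for an absolute constant $c_1$, and Theorem 2 applies. ∎
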